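\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tw}{\operatorname{tw}}

\title{A Shorter Proof of the Limits of\\Clause-Product Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dias and Lima defined a cost model for the clause-product form of OpenAI's subexponential algorithm
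for counting satisfying assignments. They proved that in this model the method costs
$2^{\Omega(\sqrt\tau)}$ at primal treewidth $\tau$, and with high probability $2^{\Omega(\sqrt n)}$
on random 3-CNF of fixed density $\Delta>3$, even after sparsification with a threshold that is large
in terms of $\Delta$. This note gives a shorter proof in the same model. First, a count of roots
and a substitution give the treewidth bound, along with their necessary conditions for polynomial
cost and their bound for paths. Second, a deterministic count of clauses replaces their
probabilistic analysis of the sparsifier. Third, one union bound over three-colourings then does the
work of the four properties of random formulas that they use, and no concentration inequality is
needed. The argument covers every fixed $\Delta>1$ and has explicit constants: for $\Delta\ge3$ the
cost before sparsification is at least $2^{\sqrt n/3-1}$ with probability at least $1-(8/9)^n$.
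\end{abstract}

\section{Introduction}

In October 2026 OpenAI announced an algorithm that counts the satisfying assignments of a $k$-CNF
formula on $n$ variables in time $2^{o(n)}$ for each fixed $k$~\cite{openai}, contrary to the
Exponential Time Hypothesis (ETH)~\cite{IP01}. One version of it, the \emph{clause-product} form,
deforms the formula along a parameter, evaluates the deformation at points where the variables fall
into weakly interacting groups, and interpolates. Dias and Lima~\cite{DL26} abstracted this version,
gave it a cost model, and proved limits on what it can achieve. The model has a \emph{DP-type} cost
and a larger \emph{product-type} cost; both are defined in Section~\ref{sec:model}.

Their limits form a chain, from a structure theorem, through a treewidth barrier, to a lower bound
of $2^{\Omega(\sqrt n)}$ on random 3-CNF that survives the algorithm's preprocessing. Most of the
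work is in the last link. It uses four properties of random formulas: every balanced cut is crossed
by many clauses; sets of variables of every size have few occurrences; no pair of literals lies in
three clauses; and few clauses contain a literal of high degree. The first two come from Chernoff
bounds and Hoeffding's comparison theorem for sampling without replacement. The last two serve to
track which branching rules the sparsifier applies and how many clauses it removes.

We prove the whole chain without any of these four properties. The proof has three parts.

\begin{enumerate}[leftmargin=*]
\item \textbf{Counting roots} (Lemma~\ref{lem:roots} to Theorem~\ref{thm:barrier}). A double count
  finds a point at which the deformation cuts few occurrences. Substituting the logarithm of the cost
  for each parameter there shows that the DP-type cost is at least $2^{\sqrt{\tau+2}-1}$ at primal
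  treewidth $\tau$. The conditions for polynomial cost and the product-type bound for paths follow
  in the same way.
\item \textbf{Counting clauses} (Lemma~\ref{lem:clauses}). On any formula with $m$ clauses, a
  sparsifier with threshold $\theta$ has a leaf that keeps every clause avoiding some set of at most
  $m/(\theta-1)$ variables. Neither the degrees nor the order of branching matter.
\item \textbf{Counting colourings} (Lemma~\ref{lem:colour} and Theorem~\ref{thm:random}). With high
  probability, a random 3-CNF of fixed density $\Delta>1$ keeps linear treewidth when all clauses
  meeting an arbitrary, sufficiently small fraction of the variables are deleted. For $\Delta\ge3$ the
  union bound behind this is $3^n(2/3)^{3n}=(8/9)^n$. The one event covers the formula and, for
  $\theta$ large in terms of $\Delta$, its sparsification.
\end{enumerate}

Table~\ref{tab:compare} matches the statements. The deterministic part of~\cite{DL26} was already
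short: we keep its graph argument, and save there only some case analysis. The main simplification
is the combination of the second and third parts. We quote two textbook facts about treewidth, both
also used in~\cite{DL26}, and prove everything else.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
statement & in~\cite{DL26} & here\\
\midrule
structure at a point & Theorem 7.1 & Theorem~\ref{thm:structure}\\
conditions for cost $n^c$ & Theorem 7.2 & Theorem~\ref{thm:necessary}\\
paths, $\log_2$ product-type cost & Cor.\ 7.3: $\min\bigl(\sqrt{n/2}-1,(n/4)^{1/3}\bigr)$
  & Theorem~\ref{thm:barrier}(b): $(n/4)^{1/3}$\\
treewidth, $\log_2$ DP-type cost & Theorem 8.1: $\sqrt{(\tau+1)/2}-1$
  & Theorem~\ref{thm:barrier}(a): $\sqrt{\tau+2}-1$\\
random 3-CNF & Theorem 8.3: $\Delta>3$ & Theorem~\ref{thm:random}: $\Delta>1$\\
\bottomrule
\end{tabular}
\caption{The limits of Dias and Lima and their counterparts in this note.}
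\label{tab:compare}
\end{table}

All of these are lower bounds inside one cost model, and none is a lower bound for counting itself.
Dias and Lima also compute the numerical constants in OpenAI's tensor-contraction proof (their
Proposition~4.1). That calculation is independent of their theorems, and we do not revisit it.

\section{Related work}\label{sec:related}

\paragraph{The refutations and their limits.} Subexponential counting algorithms were announced by
OpenAI~\cite{openai} and by Anthropic~\cite{anthropic}. Majdoddin~\cite{Maj26} proves lower bounds
for classes of algorithms modelled on the second. For clause-product interpolation the only earlier
proof we know is that of~\cite{DL26}. The model is theirs, as are the plan of finding a point with
few cuts and the proof of Theorem~\ref{thm:structure}. They find the point from the order of
vanishing of a product of coefficients. That each coefficient separately has few roots is the
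informal explanation in their Sections~3.6 and~3.9, and Lemma~\ref{lem:roots} uses it as the proof.

\paragraph{Treewidth of random structures.} Kloks~\cite{Klo94} proved linear treewidth for random
graphs of large enough constant density by a first-moment count of balanced separators.
Gao~\cite[Theorem~4.1]{Gao03} extended the count to random hypergraphs; for 3-CNF his result applies
above density $\ln2/\ln3$. Lee, Lee and Oum~\cite{LLO12} reached the sharp threshold for graphs.
Lemma~\ref{lem:colour} is the Kloks--Gao argument with a cruder count and one change: a clause that
meets the separator is left entirely unconstrained. This change is what lets the lemma apply after
sparsification, which a bound on the treewidth of the original formula does not do by itself.

\paragraph{Preprocessing.} Sparsification is due to Impagliazzo, Paturi and Zane~\cite{IPZ01}, and
its counting version to Dell et al.~\cite{DHMTW14}. The usual analysis bounds the number of steps
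along every branch. We need just one branch, on which the bound is immediate. The reduction to three
occurrences per variable is Tovey's~\cite{Tov84}.

\section{The proof in plain terms}\label{sec:plain}

The deformation gives each occurrence of a variable in a clause a weight, which is a polynomial in
the parameter. Where the weight is zero, the occurrence is cut. A polynomial has few roots, so the
total number of cuts over all evaluation points is limited. Interpolation needs more values and
derivatives than this total. At some point, therefore, there are no more cuts than derivatives.
Derivatives are expensive, so a cheap scheme must handle almost the whole formula at that point, and
it can do so only if the formula has a small separator.

A separator can be drawn as a colouring: the separator is grey and the two sides are red and blue.
There are only $3^n$ colourings, and each is very unlikely to fit all the clauses of a random
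formula. This remains true if every clause with a grey variable is excused. The sparsifier has a
branch on which it removes only clauses that touch a few variables, so we colour those variables grey
as well.

\section{Schemes and their cost}\label{sec:model}

Let $F$ be a CNF formula on the variables $[n]$, with $n\ge1$. An \emph{occurrence} is a pair $(e,v)$
of a clause and one of its variables. Let $M$ be the number of occurrences, and let $b\ge1$ be an
upper bound on the number belonging to any one variable. The occurrences are the edges of the
bipartite \emph{incidence graph} $G_F$. In the \emph{primal graph} two variables are adjacent when some
clause contains both, and $\tw(F)$ denotes the treewidth of this graph. The next definition restates
\cite[Definition~5.1]{DL26}.

\begin{definition}[Scheme]\label{def:scheme}
A \emph{scheme} for $F$ has three parts.
\begin{enumerate}[label=(\alph*),leftmargin=*]
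\item \emph{Deformation.} Each occurrence $(e,v)$ has a vector $P_{e,v}(T)\in\Q[T]^n$ of degree at most
  $R$ whose value at $0$ is the $v$th unit vector. Its $v$th coordinate $c_{e,v}(T)$ is the \emph{own
  coefficient} of the occurrence, so $c_{e,v}(0)=1$.
\item \emph{Recovery.} There are a finite set $X$ of nonzero rationals, the \emph{points}, and integers
  $q_t\ge0$ for $t\in X$. One fixed linear combination of the numbers $f^{(j)}(t)$, for $t\in X$ and
  $0\le j\le q_t$, equals $f(0)$ whenever $f\in\Q[T]$ has degree at most $MR$.
\item \emph{Designs.} At each point $t$ the variables are partitioned into \emph{groups}. Each clause $e$
  is assigned a group $\alpha_t(e)$, and each group $S$ has a subspace
  $\mathcal R_{t,S}\subseteq\Q^S$. For every occurrence $(e,v)$ and every group $S\ne\alpha_t(e)$, the
  restriction of $P_{e,v}(t)$ to $S$ must lie in $\mathcal R_{t,S}$.
\end{enumerate}
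\end{definition}

The algorithm feeds the linear forms $\langle P_{e,v}(T),x\rangle$ into the clause polynomials,
multiplies, and sums over $x\in\{0,1\}^n$. The result is a polynomial in $T$ of degree at most $MR$
whose value at $0$ is the number of satisfying assignments. This explains~(b), but the proofs do not
use it.

\subsection{Cost model}

At a point $t$, let $s_t$ be the largest size of a group. A group is \emph{measured} if its subspace is
nonzero. Let $\mu_t$ be the number of measured groups and $\rho_t=\sum_S\dim\mathcal R_{t,S}$, so that
$\mu_t\le\rho_t$. For a clause $e$, let $K_t(e)$ consist of $\alpha_t(e)$ and all groups on which some
$P_{e,v}(t)$ is nonzero. The \emph{interaction graph} is the graph on the groups obtained by making
every $K_t(e)$ a clique, and $w_t$ is its treewidth.

The \emph{DP-type cost} of the scheme is
\[
\max_{t\in X}\ \max\Bigl\{2^{s_t},\ 2^{w_t},\ \tbinom{n}{\min(q_t,\lfloor n/2\rfloor)}\Bigr\}.
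\]
The \emph{product-type cost} has $2^{\rho_t}$ as a fourth term in the inner maximum. These are the least
charges allowed in \cite[Section~5.2]{DL26}, so our lower bounds hold for all charges allowed there.
A lower bound on the DP-type cost is also one on the product-type cost.

\subsection{Two facts about treewidth}

We use the following standard facts; see~\cite{RS86} or \cite[Chapter~7]{CFK15}.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Deleting vertices or edges, or contracting edges, does not increase treewidth.
\item A graph with $n$ vertices and treewidth $\tau$ has a set of at most $\tau+1$ vertices whose
  deletion leaves no component with more than $n/2$ vertices.
\end{enumerate}

\subsection{Preprocessing}\label{sec:pre}

\paragraph{Copies.} To form $F^\star$, take each variable with $d\ge2$ occurrences, give these
occurrences separate variables $y_1,\dots,y_d$, and add the clauses $\neg y_i\vee y_{i+1}$ with indices
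modulo $d$. The copies of a variable are connected in the primal graph of $F^\star$, and contracting
them restores the primal graph of $F$. By~(T1),
\begin{equation}\label{eq:copies}
\tw(F^\star)\ge\tw(F).
\end{equation}

\paragraph{Sparsification.} Let $\theta\ge2$ be an integer. A \emph{$\theta$-step} takes at least $\theta$
clauses that contain a common nonempty set $A$ of literals, the \emph{heart}, and replaces them by the
one clause $A$. A \emph{$\theta$-sparsifier} is any procedure that builds a finite tree of formulas, with
its input at the root, in which every internal node has a child obtained from it by a $\theta$-step.
Nothing is assumed about the other children.

The sparsifier of~\cite{openai}, as specified in the proof of \cite[Theorem~8.3(b)]{DL26}, is of this
kind. It has an integer parameter $\theta$, written $M$ there. It branches on a heart only when at
least $\theta^j$ clauses contain it, for some $j\ge1$, and its first child is the corresponding
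$\theta$-step. Merging repeated clauses or discarding unused variables affects none of our arguments.

\section{The root-counting lemma}\label{sec:roots}

Call an occurrence \emph{cut} at $t$ if its own coefficient vanishes at $t$, and let $z_t$ be the number
of occurrences cut at $t$.

\begin{lemma}[Counting roots]\label{lem:roots}
Every scheme satisfies
\[
\sum_{t\in X}z_t\ \le\ MR\ <\ \sum_{t\in X}(q_t+1).
\]
Hence $z_t\le q_t$ at some point $t$.
\end{lemma}

\begin{proof}
Each of the $M$ own coefficients is a nonzero polynomial of degree at most $R$, so it has at most $R$
roots. This is the first inequality. The recovery rule returns $0$ on $\prod_{t\in X}(T-t)^{q_t+1}$,
which is not zero at $T=0$. So the degree of this polynomial exceeds $MR$, which is the second.
\end{proof}

\section{What polynomial cost requires}\label{sec:necessary}

\begin{theorem}[Structure]\label{thm:structure}
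At every point $t$ of a scheme for $F$:
\begin{enumerate}[label=(\roman*)]
\item $\tw(F)+1\le(w_t+1)s_t+z_t$;
\item one can delete at most $z_t+b\mu_ts_t$ edges of $G_F$ so that each component lies within one
  group and the clauses assigned to it.
\end{enumerate}
In particular, at the point of Lemma~\ref{lem:roots} both hold with $q_t$ in place of $z_t$.
\end{theorem}

\begin{proof}
If $(e,v)$ is not cut, then $P_{e,v}(t)$ is nonzero on the group of $v$. That group therefore belongs to
$K_t(e)$, and it is either $\alpha_t(e)$ or measured.

(i) Let $U$ be the set of variables with a cut occurrence, so $|U|\le z_t$. In an optimal tree
decomposition of the interaction graph, replace each bag by the union of its groups and $U$. A variable
in $U$ now lies in every bag, and any other variable lies in the subtree of its group. Two variables
outside $U$ that share a clause $e$ have their groups in the clique $K_t(e)$, so they share a bag. We
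have a tree decomposition of the primal graph with bags of size at most $(w_t+1)s_t+z_t$.

(ii) Delete the cut occurrences and all occurrences of the at most $\mu_ts_t$ variables in measured
groups. Every remaining occurrence $(e,v)$ has $v\in\alpha_t(e)$.
\end{proof}

Deleting an edge adds at most one component. So at the point of Lemma~\ref{lem:roots}, the number $N$
of variables in any component of $G_F$ satisfies
\begin{equation}\label{eq:component}
N\le(q_t+b\mu_ts_t+1)\,s_t.
\end{equation}

\begin{theorem}[Polynomial cost]\label{thm:necessary}
Fix $c>0$, let $n$ be large in terms of $c$, and put $L=c\log_2n$.
\begin{enumerate}[label=(\alph*)]
\item If $F$ has a scheme of DP-type cost at most $n^c$, then $\tw(F)+1\le(L+1)L+c=O(\log^2n)$.
\item If $F$ has a scheme of product-type cost at most $n^c$, then one can delete at most $c+bL^2$
  edges of $G_F$ so that no component has more than $L$ variables. For bounded $b$, each component of
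  $G_F$ itself has $O(\log^3n)$ variables.
\end{enumerate}
\end{theorem}

\begin{proof}
For large $n$ we have $\lfloor c\rfloor+1\le n/2$ and $\binom n{\lfloor c\rfloor+1}>n^c$. Binomial
coefficients increase up to the middle, so $q_t\le c$ at every point. Also $s_t,w_t\le L$, and
in~(b) $\mu_t\le L$. Substitute these in Theorem~\ref{thm:structure} and~\eqref{eq:component}.
\end{proof}

\section{Barriers}\label{sec:barriers}

\begin{theorem}[Treewidth and paths]\label{thm:barrier}
Consider any scheme for $F$.
\begin{enumerate}[label=(\alph*)]
\item Its DP-type cost is at least $2^{\sqrt{\tw(F)+2}-1}$.
\item If $G_F$ is connected, its product-type cost is at least $2^{(n/(b+2))^{1/3}}$. For the path
  formula $\bigwedge_{i<n}(x_i\vee\neg x_{i+1})$, where $b=2$, this is $2^{(n/4)^{1/3}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write the cost in question as $2^L$, so $L\ge s_t\ge1$. The claims say that $\tw(F)+1\le L^2+2L$ and
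$n\le(b+2)L^3$, respectively. Both are clear if $n\le2L+1$, because $\tw(F)+1\le n$. Otherwise
$\lfloor n/2\rfloor>L$, and since $\binom nj\ge2^j$ for $j\le n/2$, every $q_t$ is at most $L$. So are
$s_t$, $w_t$ and, in~(b), $\mu_t$. Now Theorem~\ref{thm:structure}(i) gives $\tw(F)+1\le(L+1)L+L$, and
in~(b) inequality~\eqref{eq:component} gives $n\le(L+bL^2+1)L\le(b+2)L^3$.
\end{proof}

For a set $Y$ of variables, let $F-Y$ be the formula on $[n]$ made of the clauses of $F$ that have no
variable in $Y$.

\begin{lemma}[Counting clauses]\label{lem:clauses}
Let $F$ have $m$ clauses. Every $\theta$-sparsifier, run on $F$, has a leaf that contains all clauses
of $F-Y$ for some set $Y$ of at most $m/(\theta-1)$ variables.
\end{lemma}

\begin{proof}
Follow $\theta$-steps from the root to a leaf. Each lowers the number of clauses by at least
$\theta-1$, so there are at most $m/(\theta-1)$ of them. Form $Y$ by taking one variable from each
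heart. A clause of $F-Y$ contains none of the hearts, so it is never replaced.
\end{proof}

A \emph{random 3-CNF of density $\Delta$} has $m=\Delta n$ independent clauses, each on a uniformly random
set of three variables; the signs play no role. Given $\Delta>1$, fix $\delta>0$ so small that
\begin{equation}\label{eq:delta}
\beta:=3\bigl(\tfrac13+3\delta\bigr)^{\Delta}<1.
\end{equation}
This is possible because $3^{1-\Delta}<1$. For $\Delta\ge3$ we may take $\delta=1/9$, and then
$\beta\le3(2/3)^3=8/9$.

\begin{lemma}[Counting colourings]\label{lem:colour}
Let $F$ be a random 3-CNF of density $\Delta>1$. With probability at least $1-\beta^n$,
\[
\tw(F-Y)+1>\delta n-|Y|\qquad\text{for every }Y\subseteq[n].
\]
\end{lemma}

\begin{proof}
Call a colouring of the variables in red, blue and grey \emph{balanced} if at most $2n/3$ are red, at
most $2n/3$ are blue and at most $\delta n$ are grey. A clause \emph{fits} the colouring if it has a grey
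variable, is all red, or is all blue.

Fix a balanced colouring with red and blue fractions $a_1$ and $a_2$. A random clause fits it with
probability at most $3\delta+a_1^3+a_2^3\le3\delta+\frac13$. Here we used that a convex function on the
polygon $0\le a_1,a_2\le\frac23$, $a_1+a_2\le1$ is largest at a vertex, and that
$(\frac23)^3+(\frac13)^3=\frac13$. So the probability that all clauses fit some balanced colouring is at
most $3^n(\frac13+3\delta)^{\Delta n}=\beta^n$.

Suppose now that $\tw(F-Y)+1+|Y|\le\delta n$ for some $Y$; we construct such a colouring. Delete from
the primal graph of $F-Y$ the set $W$ given by~(T2). Start with the components as parts, and while
there are three or more parts, merge the two smallest. No part ever has more than $2n/3$ vertices.
Colour the at most two final parts red and blue, and then make all of $W\cup Y$ grey. This colouring is
balanced. A clause of $F$ with no grey variable belongs to $F-Y$ and avoids $W$, so its variables lie
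in one component and have one colour. Thus every clause fits.
\end{proof}

\begin{theorem}[Random formulas]\label{thm:random}
Let $F$ be a random 3-CNF of density $\Delta>1$, and let $\delta$ and $\beta$ be as
in~\eqref{eq:delta}. With probability at least $1-\beta^n$ both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every scheme for $F$ or for $F^\star$ has DP-type cost at least $2^{\sqrt{\delta n}-1}$.
\item For every $\theta\ge1+2\Delta/\delta$, every $\theta$-sparsifier run on $F$ has a leaf $E$ such
  that every scheme for $E$ or for $E^\star$ has DP-type cost at least $2^{\sqrt{\delta n/2}-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:colour}. Taking $Y=\emptyset$ gives $\tw(F)+1>\delta n$.
In~(b), Lemma~\ref{lem:clauses} gives a leaf $E$ that contains $F-Y$ with $|Y|\le\delta n/2$, so
$\tw(E)+1>\delta n/2$. Apply~\eqref{eq:copies} and Theorem~\ref{thm:barrier}(a).
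\end{proof}

\begin{remark}
For $\Delta\ge3$ the exponents are $\sqrt n/3-1$ and $\sqrt{n/18}-1$, and (b) applies to every
$\theta\ge18\Delta+1$, which may grow with $n$. The proof of \cite[Theorem~8.3(b)]{DL26} also needs
$\theta$ to be large in terms of $\Delta$, and does not give a value. It obtains this from the
algorithm's choice $\theta\ge1/\sigma$, where the sparsification parameter $\sigma$ tends to $0$. The
same choice meets our condition.
\end{remark}

\section{The gap, and a hypothesis that can be weakened}\label{sec:gap}

The proof is complete, and this section records two by-products.

\paragraph{The gap.} Dias and Lima note that their technique stops near the exponent $\sqrt n$. For the
DP-type cost as defined here, that is the true order. Given any formula, take $R=0$, $X=\{1\}$ and
$q_1=0$. Use at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$, assign the
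clauses arbitrarily, and put $\mathcal R_{1,S}=\Q^S$. This scheme has DP-type cost at most
$2^{\lceil\sqrt n\rceil}$. So for $\Delta\ge3$ the exponent of Theorem~\ref{thm:random}(a) for $F$ is
optimal up to a factor $3+o(1)$. The scheme is not a fast algorithm: its product-type cost is $2^n$. We
do not narrow the gap that \cite[Section~9]{DL26} leaves for product-type cost.

\paragraph{Recovery of lower degree.} The product argument of~\cite{DL26} needs recovery to be exact up
to the degree of the product of all own coefficients (their Remark~6.3). It has the advantage of
extending to deformations in several parameters, which we do not treat. Counting roots has a different
advantage: it tolerates a much lower degree.

\begin{proposition}\label{prop:degree}
Let $\gamma\ge1$, and weaken Definition~\ref{def:scheme}(b) by requiring exactness only up to degree
$MR/\gamma$. If such a scheme has DP-type cost $2^L$, then $\tw(F)+1<(L+1)(L+\gamma)$. In particular the
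cost is $2^{\Omega(\sqrt{\tw(F)})}$ whenever $\gamma=O(\sqrt{\tw(F)})$.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:roots} now gives $\sum_tz_t\le MR<\gamma\sum_t(q_t+1)$, so
$z_t<\gamma(q_t+1)$ at some point. As in Theorem~\ref{thm:barrier}, either $n\le2L+1$ and the claim is
clear, or $s_t,w_t,q_t\le L$. In the second case Theorem~\ref{thm:structure}(i), whose proof does not use
recovery, gives $\tw(F)+1<(L+1)L+\gamma(L+1)$.
\end{proof}

Dias and Lima set aside the \emph{parity} form of OpenAI's algorithm because it has $n(\log n)^{O(1)}$
occurrences but recovers only up to a degree of order $nR$ \cite[Section~5.1]{DL26}. This corresponds
to polylogarithmic $\gamma$. By Proposition~\ref{prop:degree}, such a shortfall alone does not remove
the barrier at treewidth $n^{\Omega(1)}$. We have not checked the parity form against the rest of the
model, and we claim no lower bound for it.

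\section{Methodology}\label{sec:method}

This note was written by an AI model. No statement depends on computation, and no experiments were
run. The descriptions of OpenAI's algorithm and of its sparsifier are taken from~\cite{DL26}. Our
theorems depend only on the definitions in Section~\ref{sec:model}, and not on the correctness of
either announced refutation of ETH.

\section{Conclusion}

In the cost model of Dias and Lima, the limits of clause-product interpolation follow from their
structure argument and three counts, of roots, of clauses and of colourings. The count of clauses
reduces sparsification with a large threshold to the removal of the clauses that meet a few variables,
and the count of colourings allows for that removal at no extra cost. The least product-type cost on
random 3-CNF remains open, as does the question whether Proposition~\ref{prop:degree} can be applied to
the parity form.

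\begin{thebibliography}{99}

\bibitem{anthropic}
Claude (Anthropic).
\newblock A $2^{o(n)}$ time algorithm for 3-SAT.
\newblock Manuscript, October 2026.

\bibitem{CFK15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh.
\newblock \emph{Parameterized Algorithms}.
\newblock Springer, 2015.

\bibitem{DHMTW14}
H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman and M.~Wahl\'en.
\newblock Exponential time complexity of the permanent and the Tutte polynomial.
\newblock \emph{ACM Transactions on Algorithms}, 10(4), article 21, 2014.

\bibitem{DL26}
F.~Dias and Y.~Lima.
\newblock Limits and constants of OpenAI's claimed ETH refutation.
\newblock arXiv:2611.00517, 2026.

\bibitem{Gao03}
Y.~Gao.
\newblock Phase transition of tractability in constraint satisfaction and Bayesian network inference.
\newblock In \emph{Uncertainty in Artificial Intelligence (UAI)}, 2003. arXiv:1212.2485.

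\bibitem{IP01}
R.~Impagliazzo and R.~Paturi.
\newblock On the complexity of $k$-SAT.
\newblock \emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi and F.~Zane.
\newblock Which problems have strongly exponential complexity?
\newblock \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{Klo94}
T.~Kloks.
\newblock \emph{Treewidth: Computations and Approximations}.
\newblock Lecture Notes in Computer Science 842, Springer, 1994.

\bibitem{LLO12}
C.~Lee, J.~Lee and S.~Oum.
\newblock Rank-width of random graphs.
\newblock \emph{Journal of Graph Theory}, 70(3):339--347, 2012.

\bibitem{Maj26}
R.~Majdoddin.
\newblock Lowered crossover points of Anthropic's subexponential 3-SAT algorithm.
\newblock arXiv:2610.41622, 2026.

\bibitem{openai}
OpenAI.
\newblock The Exponential Time Hypothesis is false.
\newblock Preprint, version of 25 October 2026. \url{https://github.com/openai/math}.

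\bibitem{RS86}
N.~Robertson and P.~D. Seymour.
\newblock Graph minors. II. Algorithmic aspects of tree-width.
\newblock \emph{Journal of Algorithms}, 7(3):309--322, 1986.

\bibitem{Tov84}
C.~A. Tovey.
\newblock A simplified NP-complete satisfiability problem.
\newblock \emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\end{thebibliography}

\end{document}
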